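# Output Dimension Collapse in Image Space: When Feature Inversion Turns from Retrieval to Zero-shot Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain-to-image reconstruction predicts latent features from brain activity and then searches for an image with those features. A naive linear translator can only predict within the span of its $n$ training features. This output dimension collapse has been quantified in feature space, but the product of a pipeline is an image. We ask which images a generator can produce from collapsed features. For any sign-symmetric, unit-norm, whitened representation of dimension $d_\mathrm{out}$, we show that reaching an unseen image requires $n$ of order at least $\sqrt{d_\mathrm{out}}$. For isotropic features of odd order $\ell\ge3$, we find the sharp constant. Far below this threshold, every naive translator yields only training images and their negatives. Just above it, the target can be reached exactly, although the out-of-subspace error still tends to 100%. The best prediction in feature space needs a further factor of order $(\log d_\mathrm{out})^{\ell/2}$, at which its reconstruction jumps from a training image to the target. We also locate this jump for ridge regression on noisy voxels. Finally, a generator that matches features only within the training span removes the retrieval phase. When voxels do not outnumber features, it is optimal up to logarithmic factors among all decoders in our model.

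## 1 Introduction

Reconstruction methods aim to turn a pattern of brain activity into a picture of what a person perceives. Recording is expensive, so a useful method must produce images that were never shown during training. A method that returns a familiar image can look convincing while performing only retrieval (Shirakawa et al., 2025).

Most methods combine a translator, which predicts latent features, with a generator, which inverts them. Otsuka et al. (2026) studied output dimension collapse (ODC), the confinement of a naive translator to the span of the training features. They measured it by the *best prediction*, the projection of the true features onto that span. They observed that images generated from the best prediction deteriorate as the data scale $n/d_\mathrm{out}$ falls. They also cautioned that errors in features and in images need not agree.

In this paper, we ask what ODC becomes after the generator is applied. Which images can the pipeline output at all, and which one does it output? Our contributions are:

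1. a distribution-free barrier and a sharp threshold for reaching an unseen image;
2. a sharp transition from retrieval to reconstruction, for both the best prediction and ridge regression;
3. a nearly optimal guarantee for a generator that takes the collapse into account.

The table summarizes the results for $m$-dimensional images and whitened features of odd order $\ell\ge3$, for which $d_\mathrm{out}\sim m^\ell/\ell!$. Here $h$ is the normalized Hermite polynomial of degree $\ell$, evaluated at a standard normal variable.

| Event | Training size |
|---|---|
| The modified generator recovers the target from the best prediction | any $n\gg m$ |
| The usual generator recovers it from some vector in the span | $\sqrt{d_\mathrm{out}}\,/\,\mathbb E\lvert h\rvert$ |
| The usual generator recovers it from the best prediction | $\sqrt{d_\mathrm{out}(\log d_\mathrm{out})^\ell/\ell!}$ |
| The best prediction explains a fixed share of the feature variance | at least of order $d_\mathrm{out}$ |

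## 2 Preliminaries

Let $\phi(z)\in\mathbb R^{d_\mathrm{out}}$ be the latent features of an image $z$, normalized so that $\|\phi(z)\|=1$. The training images are $z_1,\dots,z_n$ and the test image is $z_0$. We write $\phi_i=\phi(z_i)$.

Every prediction of a naive translator, such as ridge regression, kernel regression or partial least squares, lies in $\mathcal A=\operatorname{span}\{\phi_1,\dots,\phi_n\}$. Let $P$ be the orthogonal projection onto $\mathcal A$. Put $K_{ij}=\langle\phi_i,\phi_j\rangle$ and $\boldsymbol k(z)_i=\langle\phi_i,\phi(z)\rangle$. When $K$ is invertible,
$$P\phi(z)=\sum_{i=1}^n\alpha_i(z)\phi_i,\qquad \alpha(z)=K^{-1}\boldsymbol k(z).$$
The best prediction is $P\phi_0$.

We model the generator as exact feature inversion, an idealization of the iterative optimization of Shen et al. (2019):
$$\mathcal G(y)=\operatorname*{argmin}_z\|\phi(z)-y\|^2=\operatorname*{argmax}_z\,\langle y,\phi(z)\rangle .$$
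Statements about its output apply to every minimizer. An image is **reachable** if it belongs to $\mathcal G(y)$ for some nonzero $y\in\mathcal A$. We exclude $y=0$ because all images then tie. Reachability does not depend on the subject, the recording method or the regularization.

## 3 Related work

Shirakawa et al. (2025) attributed classification-like behavior to clustered training features. Otsuka et al. (2026) showed that a small data scale causes ODC without clusters, and analyzed sparse translators as a remedy. Their error theory concerns features. We obtain retrieval without clusters, and reconstruction without leaving the span.

Computing $\mathcal G$ on a span of feature vectors is the kernel pre-image problem (Mika et al., 1998; Kwok & Tsang, 2004). Arias et al. (2007) proposed computing pre-images through the Nyström extension, which is close to our modified generator. The same principle underlies compressed sensing with generative models (Bora et al., 2017). We claim the analysis of that generator, not the idea.

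For quadratic features, our problem is related to phase retrieval. Chen & Candès (2017) observed that an untruncated spectral estimator can be captured by one large measurement, and Candès & Li (2014) used truncated weights to build dual certificates. Both ideas guide our proofs. Reachability is a dual-certificate condition in the sense of Chandrasekaran et al. (2012), whose sample bounds are for Gaussian measurements. Here the measurements are themselves feature vectors, and this produces a different threshold.

The exponent $\ell/2$ also appears in tensor completion (Yuan & Zhang, 2016) and in correlation-based learning of single-index models (Damian et al., 2023). Peaks at stored patterns are the basis of dense associative memory (Krotov & Hopfield, 2016). To our knowledge, the sharp thresholds below are new.

## 4 Output dimension collapse in image space

We begin with a barrier that needs no model of the images. Call the features **sign-symmetric** if the set of feature vectors is compact and closed under negation. An example is a continuous feature map on the sphere with $\phi(-z)=-\phi(z)$.

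**Theorem 1 (Square-root barrier).** *Let the features be sign-symmetric. If $K$ is invertible, every reachable image satisfies $\|\alpha(z)\|_1\ge1$. If $z_0,\dots,z_n$ are i.i.d. from any distribution with $\mathbb E\,\phi\phi^\top\preceq I/d_\mathrm{eff}$, then*
$$\Pr(z_0\text{ is reachable})\le 3n/\sqrt{d_\mathrm{eff}} .$$

Appendix A.1 contains the proof. For whitened features, $d_\mathrm{eff}=d_\mathrm{out}$. The coefficients $\alpha(z_0)$ are a by-product of computing the best prediction. Thus $\|\alpha(z_0)\|_1<1$ certifies, without brain data, that no naive translator can make $\mathcal G$ return $z_0$.

To determine whether the barrier is tight, we use an isotropic model.

**Assumption 1 (Isotropic images and features).** *The images are independent and uniform on the unit sphere of $\mathbb R^m$. For each $j$, let $Y_j(z)\in\mathbb R^{D_j}$ list an orthonormal basis of the spherical harmonics of degree $j$, so that $D_j\sim m^j/j!$. The features are*
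$$\phi(z)=\Big(\sqrt{b_j/D_j}\;Y_j(z)\Big)_{j=\ell}^{L},$$
*where $1\le\ell\le L$ and the weights $b_j\ge0$ are fixed, $b_\ell>0$ and $\sum_jb_j=1$.*

The weight $b_j$ is the share of feature variance carried by image statistics of order $j$, and it is zero for $j<\ell$. The case $\ell\ge2$ models features that retain no linear copy of the image. We write
$$b=b_\ell,\qquad D=D_\ell,\qquad \kappa(t)=\sum_jb_jt^j,\qquad h=\mathrm{He}_\ell/\sqrt{\ell!}.$$
If $b=1$, the features are whitened and $D=d_\mathrm{out}$.

Except in Proposition 2, we take $m\to\infty$ with
$$\ell\ge2,\qquad n/m\to\infty,\qquad n\le m^{\ell-\delta}\ \text{ for a fixed }\delta>0. \tag{1}$$
Limits of random quantities are in probability, and "with high probability" means with probability tending to one.

For large $m$, the largest eigenvalue of $\mathbb E\,\phi\phi^\top$ is $b/D$. Hence
$$\mathbb E\|P\phi_0\|^2\le nb/D\to0. \tag{2}$$
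By the feature-space diagnostic, the collapse is therefore total throughout regime (1).

**Theorem 2 (Sharp threshold for reachability).** *Under Assumption 1 and (1), suppose that $\ell\ge3$ and that $b_j=0$ for even $j$. Fix $\varepsilon>0$ and put*
$$n_\mathrm{reach}=\frac{\sqrt D}{b\,\mathbb E|h(G)|},\qquad G\sim\mathcal N(0,1).$$
*The following statements hold with high probability.*

*(a) If $n=o(n_\mathrm{reach})$, every reachable image is within $o(1)$ of one of $\pm z_1,\dots,\pm z_n$.*

*(b) If $n\le(1-\varepsilon)n_\mathrm{reach}$, every reachable image is at distance at least $c$ from $z_0$, where $c>0$ does not depend on $m$.*

*(c) If $n\ge(1+\varepsilon)n_\mathrm{reach}$, some $y\in\mathcal A$ has $\mathcal G(y)=\{z_0\}$.*

Appendix A.4 contains the proof. For whitened cubic features, $n_\mathrm{reach}\approx1.62\sqrt{d_\mathrm{out}}$. Part (a) says that the pipeline performs retrieval for every possible brain input. Part (c) says that an almost total out-of-subspace error is compatible with zero image error.

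Some assumption on signs is necessary for the barrier.

**Proposition 1 (Positive kernels).** *Under Assumption 1 and (1), suppose that $\kappa(t)>0$ for all nonzero $t\in[-1,1]$. Then, with high probability, some reachable image is within $o(1)$ of $z_0$ or $-z_0$.*

The proof, in Appendix A.5, gives every training image a nonpositive weight, so that none attracts the generator.

## 5 Retrieval and reconstruction from collapsed predictions

Theorem 2 allows any vector in the training span. We now turn to two particular vectors, the best prediction and the prediction of a fitted ridge translator.

**Assumption 2 (Dense noisy encoding).** *Brain activity is $x_i=B\phi_i+\sigma\epsilon_i\in\mathbb R^{d_\mathrm{in}}$ for $i=0,\dots,n$. The unknown matrix $B$ and the vectors $\epsilon_i$ have independent standard normal entries, independent of the images, and $\sigma>0$ is fixed.*

Let $X$ and $Y$ have rows $x_i^\top$ and $\phi_i^\top$ for $1\le i\le n$. For any penalty $\lambda\ge0$, the ridge prediction is
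$$\hat y_\mathrm{ridge}=\big(1+\sigma^2+\lambda/d_\mathrm{in}\big)\,Y^\top(XX^\top+\lambda I)^{-1}Xx_0 .$$
The scalar prefactor undoes shrinkage and does not affect $\mathcal G$. For this prediction, we define a noise level $\nu$ and impose two conditions:
$$\nu=\frac{1+\sigma^2}{b}\sqrt{\frac D{d_\mathrm{in}}},\qquad n=o(d_\mathrm{in}),\qquad \nu^2m\log^{2\ell}(n/m)=o(n). \tag{3}$$
Both conditions follow from (1) when $d_\mathrm{in}\gtrsim D$. For the best prediction, we set $\nu=0$.

An output $\hat z$ **recovers the target** if $(\hat z\cdot z_0)^\ell\to1$. This means $\|\hat z-z_0\|\to0$ for odd $\ell$, and the same up to sign for even $\ell$.

**Theorem 3 (Transition from retrieval to reconstruction).** *Under Assumption 1 and (1), let $\hat y$ be either the best prediction, or the ridge prediction under Assumption 2 and (3). Let $\hat z\in\mathcal G(\hat y)$, fix $\varepsilon>0$, and put*
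$$A=\frac{nb}{\sqrt D},\qquad M=\max_{u^2+v^2\le2\log n}\Big(\frac{u^\ell}{\sqrt{\ell!}}+\nu v\Big).$$

*(a) If $A\ge(1+\varepsilon)M$, then $\hat z$ recovers the target.*

*(b) If $A\le(1-\varepsilon)M$, then $\hat z\cdot z_0\to0$. Unless the features are purely quadratic, $\hat z$ is also within $o(1)$ of one of $\pm z_1,\dots,\pm z_n$.*

**Corollary 1 (Location of the transition).** *For the best prediction, and for ridge regression with $d_\mathrm{in}\gtrsim D$, the transition occurs at*
$$n\sim\frac1b\sqrt{\frac{D(\log D)^\ell}{\ell!}} .$$
*For ridge regression with $\ell\ge3$ and $d_\mathrm{in}\sim D^\theta$, where $2/3<\theta<1$, it occurs at*
$$n\sim\frac{1+\sigma^2}{b^2}\,D\sqrt{\frac{(2-\theta)\log D}{d_\mathrm{in}}} .$$

Appendix A.6 contains both proofs. After rescaling, $A$ is the generator's score at the target, accumulated from many weak similarities. The quantity $M$ is its largest score at a single training image. The generator returns whichever is higher.

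For the features of Theorem 2, the first threshold exceeds $n_\mathrm{reach}$ by a factor of order $(\log D)^{\ell/2}$. Between the two, the best prediction yields an image asymptotically uncorrelated with the target, while another vector in the same span yields the target exactly. The image generated from the best prediction is therefore not an upper bound on reconstruction quality.

Features with a linear component behave differently.

**Proposition 2 (Linear shrinkage).** *Under Assumption 1, let $\ell=1$, $b<1$ and $n/m\to\gamma\in(0,\infty)$. Let $Z$ have rows $z_1^\top,\dots,z_n^\top$. Every $\hat z\in\mathcal G(P\phi_0)$ is within $o(1)$ of the unit vector in the direction*
$$Z^\top\Big(ZZ^\top+\frac{1-b}{b}I\Big)^{-1}Zz_0 .$$

Appendix A.7 contains the proof, which applies the kernel linearization idea of El Karoui (2010). The generator attenuates the directions in which the training images vary little. This agrees qualitatively with the blur reported by Otsuka et al. (2026).

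## 6 Matching features within the training subspace

Retrieval occurs because $\mathcal G$ reads the missing component of a prediction as a measured zero. For $y\in\mathcal A$,
$$\|\phi(z)-y\|^2=\|P\phi(z)-y\|^2+\|(I-P)\phi(z)\|^2 .$$
The last term is the out-of-subspace error of the *candidate* image. It vanishes on the training images and penalizes new ones. Removing it gives the **projected generator**
$$\mathcal G_P(y)=\operatorname*{argmin}_z\|P\phi(z)-y\|^2 .$$

**Theorem 4 (Recovery by the projected generator).**

*(a) For either prediction in Theorem 3, every $\hat z\in\mathcal G_P(\hat y)$ recovers the target, with no condition on $A/M$.*

*(b) Under Assumptions 1 and 2, let $\hat z$ be any estimator based on the training images, their brain responses and $x_0$. If $|\hat z\cdot z_0|\to1$, then $n\,d_\mathrm{in}/(mD)\to\infty$.*

Appendix A.8 contains the proof. Part (b) covers sparse and nonlinear translators with arbitrary generators.

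When $d_\mathrm{in}\asymp D$, the two parts match: recovery is possible if and only if $n/m\to\infty$, and ridge regression with $\mathcal G_P$ achieves it. With fewer voxels, the last condition in (3) matches part (b) up to the factor $\log^{2\ell}(n/m)$, within the range $n=o(d_\mathrm{in})$.

## 7 Discussion

We followed collapsed predictions through the generator. For sign-symmetric features, ODC restricts the pipeline severely below the square root of the feature dimension. In the model of Theorem 2, this restriction disappears at a vanishing data scale, long before the feature error improves.

The results suggest three checks that need no neural recordings.

- For sign-symmetric features, $\|\alpha(z_0)\|_1<1$ shows that the target is unreachable.
- For any unit-norm features, $\max_{i\ge1}\langle\phi_i,\phi_0\rangle>\|P\phi_0\|^2$ shows that inverting the best prediction favors a training image over the target.
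- Comparing $\mathcal G(P\phi_0)$ with $\mathcal G_P(P\phi_0)$ shows how much degradation comes from the inversion loss.

Our analysis has several limits. The sharp constants assume isotropic images and polynomial features, and we have not tested them on neural data. The generators are global optimizers, whereas practical ones use local search and image priors. Theorem 2 and Proposition 1 do not cover every mixture of even and odd orders. Finally, Theorem 4(b) concerns a dense encoding, so it does not rule out gains from sparse translators when the true mapping is sparse.

**Broader Impact Statement.** A decoder in the retrieval phase produces a valid image that the participant was not viewing. Such outputs should not be treated as evidence about a person's experience. Methods that reduce the required recording time also make consent and privacy safeguards more important.

## References

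- R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*
- P. Arias, G. Randall, G. Sapiro (2007). Connecting the out-of-sample and pre-image problems in kernel methods. *CVPR.*
- W. Beckner (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS.*
- A. Bora, A. Jalal, E. Price, A. Dimakis (2017). Compressed sensing using generative models. *ICML.*
- E. Candès, X. Li (2014). Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.*
- V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.*
- Y. Chen, E. Candès (2017). Solving random quadratic systems of equations is nearly as easy as solving linear systems. *Comm. Pure Appl. Math.*
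- A. Damian, E. Nichani, R. Ge, J. Lee (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS.*
- N. El Karoui (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- D. Krotov, J. Hopfield (2016). Dense associative memory for pattern recognition. *NeurIPS.*
- J. Kwok, I. Tsang (2004). The pre-image problem in kernel methods. *IEEE Trans. Neural Netw.*
- S. Mika, B. Schölkopf, A. Smola, K.-R. Müller, M. Scholz, G. Rätsch (1998). Kernel PCA and de-noising in feature spaces. *NeurIPS.*
- K. Otsuka, Y. Nagano, Y. Kamitani (2026). Overcoming output dimension collapse: When sparsity enables zero-shot brain-to-image reconstruction at small data scales. arXiv:2509.15832.
- G. Shen, T. Horikawa, K. Majima, Y. Kamitani (2019). Deep image reconstruction from human brain activity. *PLoS Comput. Biol.*
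- K. Shirakawa et al. (2025). Spurious reconstruction from brain activity. *Neural Networks.*
- R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- M. Yuan, C.-H. Zhang (2016). On tensor completion via nuclear norm minimization. *Found. Comput. Math.*

## A Supplementary Materials

Constants $c,C>0$ may depend on the fixed parameters. For random quantities, $o(\cdot)$ and $O(\cdot)$ are in probability, and they are uniform in the candidate image $z$. Unlabeled norms are Euclidean or operator norms. We use standard Gaussian concentration, symmetrization, contraction and comparison inequalities (Vershynin, 2018).

### A.1 Proof of Theorem 1

Let $z\in\mathcal G(y)$ with $0\ne y\in\mathcal A$, and put $S=\max_{i\ge1}|\langle y,\phi_i\rangle|>0$. Each of $\pm\phi_i$ is a feature vector, so
$$S\le\langle y,\phi(z)\rangle=\langle y,P\phi(z)\rangle\le S\,\|\alpha(z)\|_1 .$$
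This proves the first claim.

Let $P_{-i}$ project onto the span of the training features other than $\phi_i$. By independence, $\mathbb E\|P_{-i}\phi_i\|^2\le n/d_\mathrm{eff}$. Outside an event of probability at most $2n^2/d_\mathrm{eff}$, we therefore have $\|(I-P_{-i})\phi_i\|^2\ge1/2$ for all $i$.

In that case $K$ is invertible and $\alpha_i(z_0)=\langle v_i,\phi_0\rangle$. Here $v_i$ is the dual basis vector in $\mathcal A$, with $\|v_i\|=1/\|(I-P_{-i})\phi_i\|\le\sqrt2$. Conditionally on the training images,
$$\mathbb E\|\alpha(z_0)\|_1\le\sqrt2\,n/\sqrt{d_\mathrm{eff}} .$$
With $x=n/\sqrt{d_\mathrm{eff}}$, Markov's inequality bounds the probability of reachability by $\min(1,\sqrt2x+2x^2)\le3x$. ∎

### A.2 Facts about spherical harmonics

The addition formula gives $\langle\phi(z),\phi(z')\rangle=k(z\cdot z')$ with $k=\sum_jb_jQ_j$. Here $Q_j$ is the Gegenbauer polynomial normalized by $Q_j(1)=1$. We use three known facts.

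**(F1)** The polynomial $Q_j$ has the parity of $j$. Its leading coefficient is $1+O(1/m)$, and its coefficient of $t^{j-2r}$ is $O(m^{-r})$. Moreover, $\sqrt{D_j}\,Q_j(u/\sqrt m)\to\mathrm{He}_j(u)/\sqrt{j!}$ coefficientwise.

**(F2)** If $n\le m^{j-\delta}$, then $\|(Q_j(z_i\cdot z_{i'}))_{i,i'\le n}-I\|\to0$ (Ghorbani et al., 2021, Proposition 3).

**(F3)** A spherical harmonic $f$ of degree $j$ satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$ (Beckner, 1992).

By (F2), $\|K-I\|\to0$ in regime (1).

Define $\tilde h(u)=\sqrt D\,k(u/\sqrt m)/b$. By (F1), $\tilde h\to h$ coefficientwise, and
$$|\tilde h(u)|+|\tilde h'(u)|\le C(1+|u|^\ell)\qquad\text{for }|u|\le\sqrt m .$$
Treating $|t|\ge R/\sqrt m$ and $|t|<R/\sqrt m$ separately also gives
$$|k(t)-\kappa(t)|\le C\big(R^{-2}|t|^\ell+R^\ell m^{-\ell/2}\big),\qquad |t|\le1,\quad 1\le R\le\sqrt m. \tag{4}$$

Finally, let $v_1,\dots,v_n$ be vectors independent of $z_0$, with $n$ polynomial in $m$. The degree-$j$ part of $\langle v_i,\phi(\cdot)\rangle$ has $L^2$ norm at most $\|v_i\|/\sqrt{D_j}$. Applying (F3) with $q=\log n$ to each degree yields
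$$\max_i|\langle v_i,\phi_0\rangle|=O\Big(\frac{(\log n)^{\ell/2}}{\sqrt D}\,\max_i\|v_i\|\Big). \tag{5}$$

### A.3 Large and small overlaps with the training images

We separate the few large overlaps of a candidate image from the many small ones. This device is familiar from covariance estimation (Adamczak et al., 2010).

For a candidate $z$, write
$$\rho=z\cdot z_0,\qquad t_i=z\cdot z_i,\qquad u_i=\sqrt m\,t_i,\qquad H_i=\tilde h(u_i).$$
A superscript $0$ denotes the value at $z=z_0$. Put $N=n/m$ and $J=\lceil m/\log^2N\rceil$. Let $\mathcal I=\mathcal I(z)$ index the $J$ largest values of $|t_i|$ among $1\le i\le n$. Let $h_R$ be $h$ with its argument clipped to $[-R,R]$.

**Lemma 1.** *In regime (1), the following hold uniformly in $z$.*

*(i) $\rho^2+\sum_{i\in\mathcal I}t_i^2\le1+o(1)$ and $\sum_{i\in\mathcal I}|k(t_i)-\kappa(t_i)|=o(1)$.*

*(ii) For fixed $R\ge1$, $\frac1n\sum_i\big(H_i1_{i\notin\mathcal I}-h_R(u_i)\big)^2\le C/R^2+o(1)$.*

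*(iii) $\sum_{i\notin\mathcal I}H_i^2\le Cn$ with high probability, and $\frac1n\sum_{i\notin\mathcal I}|H_i|=\mathbb E|h(G)|+o(1)$. If $f$ is a fixed measurable function of polynomial growth and $\sum_i(w_i-f(u_i^0))^2=o(n)$, then*
$$\frac1n\sum_{i\notin\mathcal I}w_iH_i=\mathbb E[f(G)h(G)]\,\rho^\ell+o(1).$$

*(iv) Let $\xi\in\mathbb R^n$ be centered Gaussian with covariance at most $2I$, conditionally on variables that include the images. Then*
$$\sum_{i\in\mathcal I}\xi_i^2=O(m),\qquad \sum_{i\notin\mathcal I}\xi_iH_i=O\big(\sqrt{nm}\,\log^\ell N\big).$$

*Proof.* Represent the images as normalized Gaussian vectors, whose norms are all $(1+o(1))\sqrt m$. An $s\times m$ Gaussian matrix has norm at most $\sqrt m+\sqrt s+x$ except with probability $e^{-x^2/2}$. Take $x^2=4s\log(e(n+1)/s)$ and sum over all subsets of the images. With high probability, for every $z$ and every $S\subseteq\{0,\dots,n\}$ of size $1\le s\le n$,
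$$\Big(\sum_{i\in S}(z\cdot z_i)^2\Big)^{1/2}\le1+o(1)+C\sqrt{\frac{s\log(en/s)}m}. \tag{6}$$

(i) Apply (6) to $\mathcal I\cup\{0\}$, noting that $J\log(en/J)=o(m)$. By (4), the second sum is at most $C/R^2+CR^\ell Jm^{-\ell/2}=C/R^2+o(1)$. Now let $R\to\infty$.

(ii) By (6), the $s$-th largest $|u_i|$ is at most $2\sqrt{m/s}+C\sqrt{\log(en/s)}$. Using this for $s>J$ gives
$$\max_{i\notin\mathcal I}|u_i|\le C\log N,\qquad \sum_{i\notin\mathcal I}|u_i|^{2\ell+2}\le Cm\log^{2\ell}N+Cn\le C'n. \tag{7}$$
Indices outside $\mathcal I$ with $|u_i|>R$ therefore contribute at most $C/R^2$ to the average. The other indices outside $\mathcal I$ contribute $o(1)$, since $\tilde h\to h$ uniformly on $[-R,R]$. Indices in $\mathcal I$ contribute $O(R^{2\ell}J/n)=o(1)$.

(iii) Condition on $z_0$, and let $\psi$ be bounded and Lipschitz. We have $f(u_i^0)(\psi(u_i)-\psi(0))=\psi_i(f(u_i^0)u_i)$, where $\psi_i(0)=0$ and $\psi_i$ has Lipschitz constant at most that of $\psi$. With independent signs $\varsigma_i$, symmetrization and contraction bound the expected uniform deviation of $\frac1n\sum_if(u_i^0)\psi(u_i)$ from its mean by
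$$\frac C{\sqrt n}+\frac Cn\,\mathbb E\Big\|\sum_i\varsigma_if(u_i^0)\sqrt m\,z_i\Big\|\le C'\sqrt{m/n}\to0 .$$
Two coordinates of $\sqrt m\,z_i$ converge in total variation to independent standard normals, and all their moments stay bounded. Hence
$$\frac1n\sum_if(u_i^0)\psi(u_i)=\mathbb E[f(G)\psi(G_\rho)]+o(1), \tag{8}$$
where $G$ and $G_\rho$ are standard normals with correlation $\rho$.

The first claim follows from (ii) with $R=1$. For the others, use (ii) and Cauchy–Schwarz to replace $H_i1_{i\notin\mathcal I}$ by $h_R(u_i)$, at a cost of $O(1/R)+o(1)$. Replacing $w_i$ by $f(u_i^0)$ costs $o(1)$. Apply (8), let $R\to\infty$, and use $\mathbb E[h(G_\rho)\mid G]=\rho^\ell h(G)$.

(iv) The first claim follows from Gaussian concentration and a union bound over the $e^{o(m)}$ sets of size $J$.

For the second, let $\bar H_i$ be $\tilde h(u_i)$ with its argument clipped at the level $C\log N$ from (7). Then $\bar H_i=H_i$ outside $\mathcal I$. By (6) with $s=n$,
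$$\|\bar H(z)-\bar H(z')\|\le C\sqrt n\,\log^\ell N\,\|z-z'\|,\qquad \|\bar H(z)\|\le C\sqrt n\,\log^\ell N .$$
The Sudakov–Fernique inequality gives $\sup_z|\xi^\top\bar H(z)|=O(\sqrt{nm}\log^\ell N)$. The terms in $\mathcal I$ contribute at most $C\sqrt J\,\|\xi\|\log^\ell N$, which obeys the same bound. ∎

For weights $w\in\mathbb R^n$, the generator applied to $\sum_iw_i\phi_i$ maximizes
$$F_w(z)=\sum_iw_ik(t_i)=\sum_{i\in\mathcal I}w_ik(t_i)+\frac An\sum_{i\notin\mathcal I}w_iH_i,\qquad A=\frac{nb}{\sqrt D}. \tag{9}$$

### A.4 Proof of Theorem 2

Put $r=n/n_\mathrm{reach}=A\,\mathbb E|h(G)|$. Split $\boldsymbol k(z)=p(z)+q(z)$ into its coordinates inside and outside $\mathcal I(z)$. Since $|\kappa(t)|\le|t|^\ell$, Lemma 1 gives, for bounded $r$,
$$\|p\|_1\le\sum_{i\in\mathcal I}|t_i|^\ell+o(1),\qquad \|q\|_1=r+o(1),\qquad \sqrt n\,\|q\|\le Cr. \tag{10}$$
At $z=z_i$, the index $i$ belongs to $\mathcal I$, and Lemma 1(i) gives $\sum_{j\in\mathcal I\setminus\{i\}}t_j^2=o(1)$. Thus
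$$(K-I)e_i=p'_i+q(z_i),\qquad\max_i\|p'_i\|_1=o(1). \tag{11}$$

**(a)** Here $r\to0$, so (10) and (11) give $\|K-I\|_{1\to1}=o(1)$. If $z$ is reachable, Theorem 1, (10) and Lemma 1(i) imply
$$1\le\|K^{-1}\boldsymbol k(z)\|_1\le\max_i|t_i|^{\ell-2}+o(1).$$
Because $\ell\ge3$, this forces $\max_i|t_i|\to1$.

**(b)** The identity $K^{-1}=I-K^{-1}(K-I)$ and (11) give
$$\|K^{-1}\|_{1\to1}\le1+o(1)\|K^{-1}\|_{1\to1}+Cr ,$$
so $\|K^{-1}\|_{1\to1}\le C$. If $\|z-z_0\|\le\eta$, then $1-\rho^2\le\eta^2$, and hence $\|p\|_1\le\eta^\ell+o(1)$. Therefore
$$\|\alpha(z)\|_1\le C\|p\|_1+\|q\|_1+\sqrt n\,\|K^{-1}-I\|\,\|q\|\le C\eta^\ell+1-\varepsilon+o(1).$$
For a small fixed $\eta$, this is less than one. By Theorem 1, no such $z$ is reachable.

**(c)** The span grows with $n$, so we may take $n=\lceil(1+\varepsilon)n_\mathrm{reach}\rceil$. Consider any weights
$$w_i=\operatorname{sign}h(u_i^0)+w'_i,\qquad\|w'\|_\infty=o(1).$$
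Equation (9) and Lemma 1 with $f=\operatorname{sign}h$ give
$$|F_w(z)-r\rho^\ell|\le(1-\rho^2)^{\ell/2}+o(1). \tag{12}$$
Since $r\to1+\varepsilon$ and $\ell$ is odd, $r\rho^\ell+(1-\rho^2)^{\ell/2}$ has its unique maximum at $\rho=1$. Also $F_w(z_0)=r+o(1)$. Every maximizer of $F_w$ is therefore within $o(1)$ of $z_0$.

We next control the derivatives. For a unit vector $e\perp z_0$, put
$$T(\vartheta)=F_w(z_0\cos\vartheta+e\sin\vartheta)-r\cos^\ell\vartheta .$$
This is a trigonometric polynomial of degree at most $L$. By (12), it is bounded by $\eta^\ell+o(1)$ on $[-\eta,\eta]$. Under $x=\tan(\vartheta/2)$, the function $(1+x^2)^LT$ is a polynomial of degree at most $2L$. Markov's polynomial inequality then gives, for fixed $\eta\le1$,
$$\sup_{|\vartheta|\le\eta}|T^{(j)}(\vartheta)|\le C\eta^{\ell-j}+o(1),\qquad j=1,2,$$
uniformly in $e$.

Letting $\eta\to0$ with $j=1$ shows that the tangential gradient of $F_w$ at $z_0$ has norm $o(1)$. Since $\ell\ge3$, the case $j=2$ shows that $F_w$ is strictly concave along all these arcs for a small fixed $\eta$. It remains to choose $w'$ so that the gradient vanishes exactly.

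The tangential gradients of $F_v$ at $z_0$, for $v\in[-1,1]^n$, form a compact convex set. Its support function in the unit direction $e\perp z_0$ is
$$\sum_i|k'(t_i^0)|\,|e\cdot z_i|=\frac An\sum_i|\tilde h'(u_i^0)|\,|\sqrt m\,e\cdot z_i| .$$
Apply (8) with $f=|h'|$, $\psi(u)=\min(|u|,1)$ and $\rho=0$, using $\tilde h'\to h'$ coefficientwise. The support function is at least $c>0$ uniformly in $e$, so the set contains a ball of radius $c$ about zero.

Hence some $w'$ with $\|w'\|_\infty=o(1)$ cancels the $o(1)$ gradient produced by the sign weights. For the resulting $w$, the image $z_0$ is the unique maximizer. ∎

### A.5 Proof of Proposition 1

The hypothesis gives $\kappa(t)\ge c|t|^\ell$ on $[-1,1]$. By (4) with a large fixed $R$, we have $k(t)\ge-C/\sqrt D$.

Take $w_i=-1\{h(u_i^0)<0\}$ and put $a=\mathbb E\max(-h(G),0)>0$. The sum over $\mathcal I$ in (9) is at most $CJ/\sqrt D=o(A)$. Lemma 1(iii) then gives $F_w(z)\le A(a\rho^\ell+o(1))$. The law of large numbers gives $F_w(z_0)=A(a+o(1))$. Every maximizer therefore has $\rho^\ell\to1$. ∎

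### A.6 Proofs of Theorem 3 and Corollary 1

**Step 1: a common form for the predictions.** We claim that both predictions equal $(b/\sqrt D)\sum_iw_i\phi_i$ with
$$w=(I+E)H^0+\nu\xi,\qquad \xi=(I+E')g,\qquad\|E\|+\|E'\|=o(1). \tag{13}$$
Here $E$ is independent of $z_0$. The vector $g$ is standard normal and independent of the images, $E$ and $E'$. For the best prediction, take $I+E=K^{-1}$, $E'=0$ and $\nu=0$.

For ridge regression, condition on the images. Each voxel's $n+1$ responses are jointly Gaussian, and different voxels are independent. Gaussian conditioning gives
$$x_0=X^\top(K+\sigma^2I)^{-1}\boldsymbol k(z_0)+s\zeta,\qquad s^2=1+\sigma^2-\boldsymbol k(z_0)^\top(K+\sigma^2I)^{-1}\boldsymbol k(z_0), \tag{14}$$
where $\zeta$ is standard normal and independent of $X$ and the images. The subtracted term is at most $\|P\phi_0\|^2$, so $s^2\to1+\sigma^2$ by (2).

Since $n=o(d_\mathrm{in})$ and $\|K-I\|\to0$, we have $XX^\top=d_\mathrm{in}(1+\sigma^2)(I+o(1))$ in operator norm. Put $g=(XX^\top)^{-1/2}X\zeta$. Substituting (14) into the ridge formula gives the coefficients
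$$(I+E)\boldsymbol k(z_0)+\frac{1+\sigma^2}{\sqrt{d_\mathrm{in}}}(I+E')g ,$$
where $E$ depends only on the training data. This is (13).

**Step 2: the largest weight.** We have $(EH^0)_i=(\sqrt D/b)\langle\sum_jE_{ij}\phi_j,\phi_0\rangle$, and $\|\sum_jE_{ij}\phi_j\|\le\|K\|^{1/2}\|E\|=o(1)$. By (5), $\|EH^0\|_\infty=o((\log n)^{\ell/2})$. Gaussian tail bounds give $\|E'g\|_\infty=o(\sqrt{\log n})$.

Since $\max_i|u_i^0|=O(\sqrt{\log n})$ and $M\asymp(\log n)^{\ell/2}+\nu\sqrt{\log n}$, it follows that
$$w_i=\frac{(u_i^0)^\ell}{\sqrt{\ell!}}+\nu g_i+o(M)$$
uniformly in $i$. The same formula holds for $(Kw)_i=F_w(z_i)$, because $Kw$ also has the form (13).

The density of $u_i^0$ is proportional to $(1-u^2/m)^{(m-3)/2}$. It is asymptotic to the normal density uniformly for $|u|=O(\sqrt{\log n})$, and it has sub-Gaussian tails. Consequently, the points $(u_i^0,g_i)/\sqrt{2\log n}$ converge to the unit disk in Hausdorff distance. Indeed, the expected number of points outside any larger disk tends to zero, while the expected number in any fixed open subset of the disk tends to infinity. Thus
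$$\|w\|_\infty=(1+o(1))M,\qquad\max_{i\ge1}F_w(z_i)=(1+o(1))M. \tag{15}$$

**Step 3: comparing the peaks.** We have $\|H^0\|^2=(1+o(1))n$ and $\nu\xi^\top H^0=O(\nu\sqrt n)=o(n)$. Hence $F_w(z_0)=(1+o(1))A$, and
$$F_w(\hat z)\ge(1-o(1))\max(A,M).$$
In (9), apply Lemma 1(iii) with $f=h$ to the term $(I+E)H^0$. Apply Lemma 1(iv) and (3) to the term $\nu\xi$. Also use $|\kappa(t)|\le t^2(b_2+(1-b_2)|t|)$. Together with Lemma 1(i) and (15), this gives
$$F_w(z)\le A\rho^\ell+M(1-\rho^2)\Big(b_2+(1-b_2)\max_i|t_i|\Big)+o(A+M).$$
The right side is at most $A\rho^2+M(1-\rho^2)+o(A+M)$.

If $A\ge(1+\varepsilon)M$, these bounds force $\rho^2\to1$ at $\hat z$, and then $\rho^\ell\to1$. If $A\le(1-\varepsilon)M$, they force $\rho\to0$, and then $\max_i|t_i|\to1$ unless $b_2=1$. This proves Theorem 3.

**Step 4: the corollary.** The ratio $M/(\log n)^{\ell/2}$ is nonincreasing in $n$, while $A$ is linear in $n$. It therefore suffices to solve $A\sim M$.

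For bounded $\nu$, we have $M\sim(2\log n)^{\ell/2}/\sqrt{\ell!}$, and the solution has $2\log n\sim\log D$. For $d_\mathrm{in}\sim D^\theta$, we have $M\sim\nu\sqrt{2\log n}$, and the solution has $2\log n\sim(2-\theta)\log D$. These give the two formulas. Near the second threshold, the conditions in (3) hold because $\theta>2/3\ge2/\ell$. ∎

### A.7 Proof of Proposition 2

We have $\|Z\|=O(1)$. By (F2), $K=bZZ^\top+(1-b)I+o(1)$ in operator norm. Also $\mathbb E\|\boldsymbol k(z_0)-bZz_0\|^2=O(n/m^2)$. If $v$ is the vector in the proposition and $\alpha=\alpha(z_0)$, then $\|Z^\top\alpha-v\|=o(1)$.

The dual basis vectors have squared norms $(K^{-1})_{ii}=O(1)$, so (5) gives $\|\alpha\|_\infty=o(1)$. By (F1), $|k(t)-bt|\le C(t^2+1/m)$. Hence
$$|F_\alpha(z)-b\,z\cdot Z^\top\alpha|\le C\|\alpha\|_\infty\big(\|Z\|^2+n/m\big)=o(1).$$
Finally, $\|Z\|_F^2=n$ and $\|Z\|\le C$ with high probability. A positive fraction of the singular values of $Z$ are therefore bounded below. Since $z_0$ is independent and uniform, $\|v\|\ge c$ with high probability. Every maximizer of $F_\alpha(z)=b\,z\cdot v+o(1)$ is thus within $o(1)$ of $v/\|v\|$. ∎

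### A.8 Proof of Theorem 4

**(a)** With $w$ as in (13), the projected generator minimizes $H^\top K^{-1}H-2w^\top H$ over $z$. Put $\Delta=H(\hat z)-H^0$. Comparing $\hat z$ with $z_0$ gives
$$\Delta^\top K^{-1}\Delta\le2\big((I+E-K^{-1})H^0\big)^\top\Delta+2\nu\xi^\top\Delta .$$
The first term on the right is at most $o(\sqrt n)\|\Delta\|$. For the second, write $\mathcal I=\mathcal I(\hat z)$ and
$$\xi^\top\Delta=\sum_{i\notin\mathcal I}\xi_iH_i(\hat z)+\sum_{i\in\mathcal I}\xi_i(\Delta_i+H_i^0)-\xi^\top H^0 .$$
Lemma 1(iv), Cauchy–Schwarz and (3) give $\nu|\xi^\top\Delta|\le o(n)+o(\sqrt n)\|\Delta\|$. Since $\|K-I\|\to0$, we obtain $\|\Delta\|^2=o(n)$.

Now apply Lemma 1(iii) with $w=H^0$ and $f=h$ at the image $\hat z$:
$$(\hat z\cdot z_0)^\ell+o(1)=\frac1n\sum_{i\notin\mathcal I}H_i^0H_i(\hat z)=\frac1n\sum_{i\notin\mathcal I}(H_i^0)^2+o(1)=1+o(1).$$
The last step uses $|\mathcal I|=o(n)$ and $\sum_i(H_i^0)^4=O(n)$.

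**(b)** Let $\mathcal D$ denote the training images and their responses, which are independent of $z_0$. We bound the mutual information by comparing the Gaussian law (14) with $\mathcal N(0,(1+\sigma^2)I)$. Each coordinate of $x_0$ has second moment $1+\sigma^2$, so the expected Kullback–Leibler divergence reduces to its log-variance term:
$$\mathrm I(z_0;x_0\mid\mathcal D)\le\frac{d_\mathrm{in}}2\,\mathbb E\log\frac{1+\sigma^2}{s^2}\le\frac{d_\mathrm{in}}{2\sigma^2}\,\mathbb E\|P\phi_0\|^2\le\frac{b\,n\,d_\mathrm{in}}{2\sigma^2D}.$$
Here we used $s^2\ge\sigma^2$, $1+\sigma^2-s^2\le\|P\phi_0\|^2$ and (2).

For a unit vector $z$ independent of $z_0$, the event $(z\cdot z_0)^2\ge1-\eta$ has probability at most $(C\eta)^{(m-1)/2}$. Suppose that $\hat z$ satisfies this event with probability tending to one. The data processing inequality then gives
$$\mathrm I(z_0;x_0\mid\mathcal D)\ge(1-o(1))\,\frac{m-1}2\log\frac1{C\eta}-\log2 .$$
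This holds for every small fixed $\eta>0$, so $n\,d_\mathrm{in}/(mD)\to\infty$. ∎
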